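\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}
\newcommand{\qq}{\llbracket q\rrbracket}
\newcommand{\vx}{{\bf x}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vrho}{{\boldsymbol\rho}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\err}{{\rm err}}

\begin{document}

\title{Rates of DNA Sequence Profiles for Gapped Reads:\\A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A profile vector records how often each pattern of $\ell$ symbols is read from a $q$-ary word of length $n$. We let the $\ell$ symbols sit at any fixed set of offsets, and ask how long the words can be if there are to be $q^{n-o(n)}$ profile vectors. For fixed $q$ and $n\sim cq^\ell$, we prove that some choice of offsets achieves this if and only if the Poisson distribution of mean $c$ has entropy at least $c\ln q$. For DNA, the threshold is $c\approx0.896$. It is attained by reads whose number of contiguous pieces grows arbitrarily slowly, and not by reads with a bounded number of pieces. If only the presence of each pattern is observed, as in sequencing by hybridization, the threshold for DNA is $c\approx0.479$. For our reads, we also determine to first order the information that a uniformly random word shares with its profile vector, when the counts pass through any fixed memoryless channel with finitely many outputs. We do not give efficient encoders or decoders.
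\end{abstract}

\section{Introduction}

Data stored in a DNA molecule is retrieved as an unordered collection of short reads. Kiah \emph{et al.} \cite{KPM} modelled this collection by the \emph{profile vector} of the stored word, which counts the occurrences of each substring of length $\ell$. Words with equal profile vectors cannot be told apart. The number of profile vectors is therefore the number of messages that a word of length $n$ can carry.

For fixed $\ell$, this number is polynomial in $n$ \cite{JKS,KPM}. Chang \emph{et al.} \cite{CCEK} asked how long the words may be, for a given read length, before the information rate drops. They showed that the rate tends to one for $\ell\le n\le q^{\ell/2-1}$ and to zero for $n\ge q^{(1+\epsilon)\ell}$. Codes that avoid repeated substrings \cite{GM,EGYM,YBMY} have since achieved rate one for $\ell\ge\log_qn+O(\log\log n)$.

The symbols of a read need not be adjacent. Paired-end sequencing returns two separated pieces, and a hybridization probe with universal bases skips prescribed positions. Such gaps can help a great deal. Contiguous reads determine a random word only up to length of order $q^{\ell/2}$ \cite{AMRW}, whereas Frieze, Preparata and Upfal \cite{FPU} reached order $q^\ell$ with gapped probes. For DNA, counting the possible sets of reads gives the upper limit $n\le4^\ell/2$, and Preparata and Upfal \cite{PU} came within a factor of about two of it. Other probe patterns were studied in \cite{HHHS,Tsur}. For random arrays read through cubic windows, Ding and Liu \cite{DL} found the critical window volume to first order. To our knowledge, the best constant in front of $q^\ell$ has not been determined, with or without coding.

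This paper answers the question of Chang \emph{et al.} when the shape of the read may be chosen freely. With $n\sim cq^\ell$, rate one is possible exactly when the Poisson distribution of mean $c$ has entropy at least $c\ln q$. The upper bound holds for every shape and every code. Its analogue for sets of reads shows that no probe pattern reaches $4^\ell/2$. The lower bound comes from a formula that also allows noisy counts, such as those caused by random coverage errors.

\section{Preliminaries and Main Results}

Write $\qq=\{0,1,\ldots,q-1\}$ and $[i,j]=\{i,i+1,\ldots,j\}$. A \emph{shape} is a set $S$ of integers $0=s_1<s_2<\cdots<s_\ell$. Its \emph{pieces} are its maximal runs of consecutive integers. The \emph{reads} of $\vx\in\qq^n$ are the words
\[\vx[i+S]=\vx[i+s_1]\,\vx[i+s_2]\cdots\vx[i+s_\ell],\qquad 1\le i\le n-s_\ell.\]
The \emph{profile vector} $\vp(\vx,S)$ gives, for each $u\in\qq^\ell$, the number of reads equal to $u$. Let $P_q(n,S)$ be the number of distinct profile vectors, and call $R_q(n,S)=\frac1n\log_qP_q(n,S)$ their \emph{rate}. The shape $[0,\ell-1]$ gives the quantities studied in \cite{CCEK}.

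\begin{exa}
The words $01101$ and $01011$ have the same profile vector for $S=\{0,1\}$. For $S=\{0,2\}$, their reads are $01,10,11$ and $00,11,01$, so their profile vectors differ.
\end{exa}

Throughout, $q\ge2$ and $c>0$ are fixed, $Q=q^\ell$, and
\[\ell\to\infty,\qquad n/Q\to c.\]
Shapes and codes depend on $\ell$. Entropies are in nats.

Let $h(c)$ be the entropy of $N\sim\Poi(c)$. Differentiation gives
\[h'(c)=\EE\ln\frac{N+1}{c}>0,\qquad h''(c)=\EE\ln\frac{N+2}{N+1}-\frac1c<0.\]
Both inequalities follow from $\EE\frac1{N+1}<\frac1c$. Thus $h(c)/c$ decreases strictly from $\infty$ to $0$, and there is a unique $c_q>0$ with
\begin{equation}\label{eq:cq}
h(c_q)=c_q\ln q.
\end{equation}
Numerically, $c_2\approx2.70$ and $c_4\approx0.896$.

Our shapes consist of a head followed by isolated positions, as in \cite{FPU}. The difference is that our head is scattered.

\begin{defn}\label{def:comb}
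Let $b=b(\ell)\le\ell/3$ be an integer that tends to infinity. Set
\[k=\left\lfloor\frac{\ell-b}{2b}\right\rfloor,\qquad r=\ell-2bk,\qquad m=kb^3,\]
so that $k\ge1$ and $b\le r<3b$. Let $B\subseteq[0,b^3-1]$ have $b$ elements, contain $0$, and satisfy
\begin{equation}\label{eq:bias}
\max_{1\le j<b^3}\Big|\sum_{\beta\in B}e^{2\pi\mathrm{i}\,j\beta/b^3}\Big|=o(b).
\end{equation}
A \emph{comb} is a shape $S=F\cup\{4m,6m,\ldots,2(r+1)m\}$ whose \emph{head} is
\[F=\{k\beta+j:\ \beta\in B\cup(B+b^3),\ 0\le j<k\}\subseteq[0,2m-1].\]
\end{defn}

Such sets $B$ exist. With probability tending to one, $b$ independent uniform residues modulo $b^3$ are distinct and, by Hoeffding's inequality, make the left side of \eqref{eq:bias} $O(\sqrt{b\ln b})$. A cyclic translation then puts $0$ in the set. A comb has fewer than $5b$ pieces and $s_\ell\le3b^3\ell$, and $b$ may grow as slowly as we please.

Our first theorem locates the point at which rate one is lost.

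\begin{thm}\label{thm:main}
Fix $q\ge2$ and $c>0$, and let $n/q^\ell\to c$.
\begin{enumerate}[(i)]
\item If $S$ is a comb, then
\[\liminf_{\ell\to\infty}R_q(n,S)\ge\min\left\{1,\frac{h(c)}{c\ln q}\right\}.\]
In particular, $R_q(n,S)\to1$ whenever $c\le c_q$.
\item If $c>c_q$, then $\limsup R_q(n,S)<1$ for every sequence of shapes.
\item For every integer $d\ge1$, there is a $\delta=\delta(q,d)>0$ such that, if $c>c_q-\delta$, then $\limsup R_q(n,S)<1$ for every sequence of shapes with at most $d$ pieces.
\end{enumerate}
\end{thm}

Next, we allow imperfect counts. A \emph{readout} is a fixed channel $W$ from $\ZZ_{\ge0}$ to a finite set of integers. Applying $W$ independently to each entry of the profile vector $Y$ gives the \emph{output} $O$. Let $I_W(\mu)$ be the mutual information of $W$ under the input law $\mu$, and abbreviate $I_W(\Poi(c))$ to $I_W(c)$. The function $I_W(\mu)$ is bounded, concave, and uniformly continuous in the total variation distance $\dtv$. Let $\widehat I_W$ be the least concave nondecreasing majorant of $c\mapsto I_W(c)$ on $[0,\infty)$.

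The rate of a code $\C\subseteq\qq^n$ is $\frac1n\log_q|\C|$. A sequence of codes is \emph{reliable} if codewords can be decoded from $O$ with maximal error probability tending to zero.

\begin{thm}\label{thm:readout}
Fix $q\ge2$, $c>0$ and a readout $W$, and let $n/q^\ell\to c$.
\begin{enumerate}[(i)]
\item If $S$ is a comb and $X$ is uniform on $\qq^n$, then
\begin{equation}\label{eq:formula}
I(X;O)=q^\ell\min\{c\ln q,\ I_W(c)\}+o(n).
\end{equation}
If $I_W(c)\ge c\ln q$, then combs admit reliable codes whose rate tends to one.
\item If $\widehat I_W(c)<c\ln q$, then for every sequence of shapes, the rates of reliable codes have upper limit less than one.
\end{enumerate}
\end{thm}

Section \ref{sec:upper} contains the upper bounds. The results on combs are proved in Sections \ref{sec:predict} and \ref{sec:comb}. Two readouts are of particular interest. Below, $h_2$ is the binary entropy function.

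\begin{cor}\label{cor:two}
Let $n/q^\ell\to c$.
\begin{enumerate}[(i)]
\item (Sets of reads.) Let $q\ge3$, and let $c_q^*$ be the positive root of $h_2(e^{-c})=c\ln q$, so that $c_4^*\approx0.479$. If $c\le c_q^*$, then combs give $q^{n-o(n)}$ distinct sets of reads. If $c>c_q^*$, then every sequence of shapes gives at most $q^{n-\Omega(n)}$.
\item (Coverage errors.) Suppose that each read is lost independently with a fixed probability $p$. If $h(c)-h(pc)>c\ln q$, then combs admit reliable codes whose rate tends to one.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), let $W$ report whether a count is positive. Then $I_W(c)=h_2(e^{-c})$ is strictly concave and increasing on $[0,\ln2]$, and attains its maximum $\ln2$ at $c=\ln2$. Hence $\widehat I_W(c)=I_W(\min\{c,\ln2\})$. Since $\ln q>1$, the root $c_q^*$ is unique and less than $\ln2$, and the two parts of Theorem \ref{thm:readout} meet there.

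For (ii), the kept and lost parts of a Poisson count are independent Poisson variables. The count therefore shares information $h(c)-h(pc)$ with its kept part. Truncate the kept part at a large constant and apply Theorem \ref{thm:readout}(i).
\end{proof}

\begin{rem}
\begin{enumerate}[(i)]
\item For $q=4$, the counting bound of \cite{CCEK} rules out rate one only when $c>1$. The corresponding bound for sets of reads is $c>1/2$. Our results show that neither is tight for any shape.
\item Rate one is weaker than the unique reconstruction of almost every word, which is what \cite{FPU,PU} prove for their smaller constants. Our upper bounds apply to that problem too. Our lower bounds use $o(n)$ symbols of redundancy.
\item Equation \eqref{eq:formula} is what one would obtain if each word were assigned an independent vector of Poisson counts. No such randomness is present here, so the random coding argument does not apply. Instead, we turn a small advantage into almost complete recovery by means of symmetry and a threshold phenomenon. This general plan is familiar from the analysis of Reed--Muller codes \cite{RM}.
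\end{enumerate}
\end{rem}

We use three standard facts. Let $\phi(x)=(1+x)\ln(1+x)-x\ln x$, the largest entropy of a nonnegative integer variable of mean $x$.
\begin{enumerate}[(F1)]
\item A random vector in $\ZZ_{\ge0}^N$ whose expected sum is at most $s$ has entropy at most $N\phi(s/N)$. In particular, an integer vector of length $O(n)$ and expected $L^1$ norm at most $\epsilon n$ has entropy at most $\epsilon'n$, where $\epsilon'\to0$ as $\epsilon\to0$.
\item (Marton \cite{Marton}.) Let $\pi$ be a product law on $N$ coordinates. Any law $\mu$ can be coupled with $\pi$ at expected Hamming distance at most $\sqrt{ND(\mu\|\pi)/2}$.
\item (McDiarmid \cite{McD}.) Suppose that a function of $N$ independent variables changes by at most $a$ when one variable changes. Then it deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/(Na^2))$.
\end{enumerate}

\section{Upper Bounds for Reads of Arbitrary Shape}\label{sec:upper}

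We show that, for any shape, all but an exponentially small fraction of words have counts that are locally Poisson. A code of rate close to one cannot avoid these words.

Fix an integer $J$. Call the first $\ell-J$ letters of $u\in\qq^\ell$ its \emph{address} and the last $J$ letters its \emph{payload}. There are $A=Q/q^J$ addresses. For a word $\vx$ and an address $a$, let $\nu_a$ be the empirical distribution of the $q^J$ entries of $\vp(\vx,S)$ with address $a$, and let $\rho_a$ be their mean. We say that $\vx$ is \emph{$\epsilon$-regular} if
\[\frac1A\sum_a\dtv(\nu_a,\Poi(\rho_a))\le\epsilon.\]

\begin{lem}\label{lem:regular}
For every $\epsilon>0$ and every sufficiently large $J$, there is a $\gamma>0$ with the following property. For all large $\ell$ and every shape, at most $e^{-\gamma n}q^n$ words fail to be $\epsilon$-regular.
\end{lem}

\begin{proof}
We prove the statement with $5\epsilon$ in place of $\epsilon$. Let $\vx$ be uniformly random.

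Call a read \emph{flagged} if an earlier read has the same address and the two payloads share a position of $\vx$. The two reads then lie at one of at most $J^2$ distances. For a constant $\kappa$, count the pairs of reads at these distances whose first $\kappa$ letters agree. This count has mean at most $J^2q^{-\kappa}n$, and one symbol changes it by at most $2\kappa J^2$. Take $\kappa$ large. By (F3), at most $\epsilon Q$ reads are flagged, except with probability $e^{-\Omega(n)}$.

Put $C=\lceil2c/\epsilon\rceil$. For each address $a$, form an array $U_a$ with $Cq^J$ rows and $J$ columns. Its $j$th row is the payload of the $j$th unflagged read with address $a$. Rows left empty are filled with independent uniform letters.

Call an array \emph{bad} if, for some $j\le Cq^J$, the multiplicities of the $q^J$ payloads among its first $j$ rows have an empirical distribution more than $\epsilon$ away from $\Poi(j/q^J)$. A uniformly random array is bad with probability tending to zero as $J\to\infty$. This follows from the Poisson approximation of the binomial law, from (F3) applied to the number of payloads of each given multiplicity, and from a union bound over $j$. So for large $J$, the function $\Phi=1+4^{1/\epsilon}\mathbf 1_{\rm bad}$ has mean at most $2$ on a uniform array.

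The arrays are dependent, and we handle this by a sequential form of Finner's inequality \cite{Finner}. Reveal $\vx$ from left to right. At each time, let $\Phi_a$ be the mean of $\Phi(U_a)$ when the entries not yet filled are taken to be independent and uniform. Before any payload letter of a read appears, we know its address and the addresses of all earlier reads. Hence we know which entries the next symbol will fill. There are at most $J$ of them, and they lie in distinct arrays because flagged reads are omitted.

Each $\Phi_a$ is therefore a martingale, and at most $J$ of them change in a step. By H\"older's inequality, $\prod_a\Phi_a^{1/J}$ is a supermartingale. It remains one while the empty rows are filled. Thus $\EE\prod_a\Phi(U_a)^{1/J}\le2^{A/J}$, and
\[\Pr(\text{at least $\epsilon A$ arrays are bad})\le2^{A/J}4^{-A/J}=e^{-\Omega(n)}.\]

At most $n/(Cq^J)\le\epsilon A$ addresses have more reads than rows. Outside the two exceptional events, the average of $\dtv(\nu_a,\Poi(\rho_a))$ computed from the unflagged reads is therefore at most $3\epsilon$. Restoring one flagged read changes this average by at most $2/Q$.
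\end{proof}

Let $\C$ be a code. If $|\C|<2e^{-\gamma n}q^n$, then its rate is at most $1-\gamma/\ln q+o(1)$, and there is nothing to prove. Otherwise, let $X$ be uniform on the $\epsilon$-regular codewords, so that $H(X)\ge\ln|\C|-\ln2$. Put $Y=\vp(X,S)$ and $\vrho=(\rho_a)_a$.

Let $\bar\nu_a=\EE[\nu_a\mid\vrho]$. This is the average, over all $u$ with address $a$, of the law of $Y_u$ given $\vrho$. By convexity and (F1),
\begin{equation}\label{eq:reg}
\frac1A\sum_a\dtv(\bar\nu_a,\Poi(\rho_a))\le\epsilon,\qquad\frac1A\sum_a\rho_a\le\frac nQ,\qquad H(\vrho)=O(Jq^{-J}n).
\end{equation}
We write $\err$ for a quantity that becomes arbitrarily small, uniformly in $S$, when we take $\epsilon$ small, then $J$ large, and then $\ell$ large.

\begin{proof}[Proof of Theorem \ref{thm:readout}(ii)]
Since the readout is memoryless and $I_W$ is concave in the input law,
\[I(X;O)\le H(\vrho)+\sum_uI(Y_u;O_u\mid\vrho)\le H(\vrho)+q^J\,\EE\sum_aI_W(\bar\nu_a)\le Q\big(\widehat I_W(c)+\err\big).\]
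The last step uses \eqref{eq:reg} and Jensen's inequality. For reliable codes, Fano's inequality gives $\ln|\C|\le I(X;O)+o(n)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Let $\C$ contain one word for each profile vector, so that $H(X)=H(Y)$. We first choose a set $\mathcal T\subseteq\qq^\ell$ of redundant entries. For (ii), take $\mathcal T=\emptyset$.

For (iii), regard $u\in\qq^\ell$ as a directed edge. Its initial vertex is obtained by deleting the last letter of every piece, and its terminal vertex by deleting the first letter of every piece. The graph has at least $q^{-d}Q$ vertices, and any vertex can be reached from any other in $\ell$ steps. The reads of a word form a walk in it. Let $\mathcal T$ be a spanning tree of the underlying undirected graph. By flow conservation, the endpoints of the walk and the counts outside $\mathcal T$ determine the counts on $\mathcal T$.

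Fix an integer $K\ge1$ and put $Y'_u=\min\{Y_u,K\}$. At most $n/K$ entries of $Y'$ equal $K$. By (F1), in both cases,
\[H(Y)\le\sum_{u\notin\mathcal T}H(Y'_u\mid\vrho)+H(\vrho)+\frac nK\phi(K)+O(\ell).\]
Condition on $\vrho$, and let $\bar\nu'_a$ be the image of $\bar\nu_a$ under truncation. If $u$ has address $a$, the entropy of $Y'_u$ is at most $\EE[-\ln\bar\nu'_a(Y'_u)\mid\vrho]$. These $q^J$ upper bounds sum to $q^JH(\bar\nu'_a)$. Each of them is at least
\[-\ln\max_y\bar\nu'_a(y)\ge\min\{\bar\nu_a(0),1-\bar\nu_a(0)\}.\]
Let $\tau_a$ be the fraction of the words with address $a$ that lie in $\mathcal T$, and let $\psi(x)=\min\{e^{-x},1-e^{-x}\}$. For fixed $K$, \eqref{eq:reg} gives
\[\frac{H(Y)}Q\le\frac1A\,\EE\sum_a\big(h(\rho_a)-\tau_a\psi(\rho_a)\big)+\frac{c\,\phi(K)}K+\err.\]

Let $L$ be the tangent line to $h$ at $c_q$. Its slope lies strictly between $0$ and $\ln q$. The function $L-h+\psi$ is continuous and positive on $[0,\infty)$ and tends to infinity, so it has a minimum $\alpha>0$. As $L\ge h$, we have $h(x)-\tau\psi(x)\le L(x)-\alpha\tau$ for all $\tau\in[0,1]$. Hence
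\[\frac{H(Y)}Q\le L(c)-\alpha\frac{|\mathcal T|}Q+\frac{c\,\phi(K)}K+\err.\]
Here $\phi(K)/K$ is as small as we wish. If $c>c_q$, then $L(c)<c\ln q$, which proves (ii). If $c>c_q-\alpha q^{-d}/\ln q$, then $L(c)-\alpha q^{-d}<c\ln q$, which proves (iii).
\end{proof}

\section{Recovering a Word from Weak Predictions}\label{sec:predict}

From now on, $S$ is a comb and $X$ is uniform. We index $X$ by $\ZZ_n$ and use all $n$ cyclic reads. This adds $s_\ell=o(n)$ reads, so by (F1) it changes $I(X;O)$ by $o(n)$.

For $i\ne j$ and $S'\subseteq S$,
\begin{equation}\label{eq:collision}
\Pr(X[i+S']=X[j+S'])=q^{-|S'|}.
\end{equation}
Indeed, the equations join $y$ to $y+j-i$ for $y\in i+S'$. They form a forest, because an arc shorter than $n/2$ contains no coset of a nontrivial subgroup of $\ZZ_n$.

In Section \ref{sec:comb}, we replace the payloads by independent letters in a bounded number of steps. We first describe the intermediate models. Fix integers $J$ and $g$, and let $\ell$ be large enough that $J\le r$ and $g\le|F|$. The \emph{class} of a word in $\qq^\ell$ is the set of words that share its first $g$ letters. A \emph{cut-off} $\lambda$ assigns a number in $[\ell-J,\ell]$ to each class.

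If $X[i+S]$ lies in the class $\K$, the \emph{modified read} $V_i$ keeps the first $\lambda(\K)$ letters of $X[i+S]$. It takes its remaining letters from the same places in an independent uniform word $\Xi_i\in\qq^\ell$. Let $Y$ be the vector of counts of the modified reads and $O$ its output. We realize $O_u$ as a function of $Y_u$ and an independent noise variable $\zeta_u$. By \eqref{eq:collision},
\begin{equation}\label{eq:second}
\EE\sum_uY_u^2\le n+n^2q^{J-\ell}=O(n).
\end{equation}

Now fix one class $\K$. Let $O^\circ=(O_u)_{u\notin\K}$, and let
\[Z=\big(O^\circ,\ (Y_u)_{u\in\K}\big).\]

\begin{defn}
A \emph{predictor} is a function $\mathcal L$ that takes a value of $Z$ and a word indexed by $[2m,2s_\ell]$, and returns a list of at most $\ell^6$ words. Position $i$ is \emph{predicted} if
\[X[i+F]\in\mathcal L\big(Z,\ X[i+2m,i+2s_\ell]\big).\]
\end{defn}

A predictor may fail at most positions and for most words. The next lemma shows that even such a predictor forces $Z$ to determine almost all of $X$.

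\begin{lem}\label{lem:predict}
Fix $\delta>0$. Suppose that, along some sequence of values of $\ell$, a predictor predicts at least $\delta n$ positions with probability at least $e^{-O(n/m)}$. Then $H(X\mid Z)=o(n)$ along this sequence.
\end{lem}

\begin{proof}
Call the interval $[y+m,y+2m-1]$ \emph{good} if at least $\delta m/2$ positions of $[y,y+m-1]$ are predicted.

\emph{Step 1: one good interval.} We claim that the symbols on a good interval can be computed from $Z$, the $2s_\ell$ symbols that follow the interval, and a message with $e^{o(m)}$ possible values.

For some $y'\in[y,y+k-1]$, the set
\[G=\{j\in[0,b^3-1]:\ y'+kj\text{ is predicted}\}\]
has at least $\delta b^3/2$ elements. For $x\in\ZZ_{b^3}$, let $w(x)$ be the number of $j\in G$ with $x-j\in B$ modulo $b^3$. The mean $\bar w$ of $w$ is at least $\delta b/2$. By \eqref{eq:bias} and Parseval's identity, $\sum_x(w(x)-\bar w)^2=o(b^2)|G|$. So $w(x)\ge\delta b/4$ for all but $o(b^3)$ residues.

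Keep each element of $G$ independently with probability $b^{-1/2}$. Each of these residues loses all its representations with probability at most $e^{-\delta\sqrt b/4}$. Hence there is a $G'\subseteq G$ of size $O(b^{5/2})$ such that $G'+B$ misses only $o(b^3)$ residues.

For $j\in G'$ and $\beta\in B$, one of $j+\beta$ and $j+\beta+b^3$ lies in $[b^3,2b^3-1]$. Therefore the sets $y'+kj+F$ with $j\in G'$ cover all but $o(m)$ positions of the good interval. The message gives these starting positions, the index of the correct word in each list, and the uncovered symbols. Its length is $O(b^{5/2}\ln\ell)+o(m)$. This is $o(m)$, since $k\sqrt b\ge\sqrt{kb}\ge\sqrt{\ell/5}$. The lists depend only on $Z$ and the $2s_\ell$ symbols following the interval, which proves the claim.

\emph{Step 2: good intervals at prescribed places.} Cut $\ZZ_n$ into intervals of length $m$ and a shorter remainder. When $\delta n$ positions are predicted, at least $\delta n/(3m)$ of these intervals are good. There are at most $2^{n/m}$ families of these intervals. So there is a fixed family $\mathcal I$, of total length at least $\delta n/3$, whose members are all good with probability at least $e^{-O(n/m)}$.

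Rotating $X$ and $(\Xi_i)$ leaves $Z$ unchanged. Thus every translate of $\mathcal I$ has the same property. Fix an integer $T$. By averaging, we can choose translates $\mathcal I_1,\ldots,\mathcal I_T$ that together miss at most $(1-\delta/3)^Tn$ positions.

Group the independent variables $X[i]$, $\Xi_i$ and $\zeta_u$ into $N=O(n/k)$ packets, each made of at most $k$ consecutive variables of one kind. At most $\ell+5bk$ reads meet $k$ consecutive positions of $X$. So a change in one packet moves $(X,Z)$ by $O(\ell)$ in $L^1$ norm.

Conditioning on the event that all members of $\mathcal I_a$ are good gives a law of relative entropy $O(n/m)$. By (F2), we can couple $(X,Z)$ with a pair $(X^a,Z^a)$ for which this event holds, so that the expected $L^1$ distance is
\[O\Big(\ell\sqrt{\tfrac nk\cdot\tfrac nm}\Big)=O(nb^{-1/2})=o(n).\]
Do this for $a=1,\ldots,T$, and let $\Delta$ be the collection of the $T$ differences. By (F1), $H(\Delta)=o(n)$.

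\emph{Step 3: describing the word.} Given $Z$ and $\Delta$, we know every $Z^a$. Also, a symbol of $X$ and the corresponding symbol of $X^a$ determine each other. Write down the first and last $3s_\ell$ symbols of $X$, together with the symbols missed by all the $\mathcal I_a$.

Then proceed from right to left. The rightmost unknown position lies in a member of some $\mathcal I_a$. This interval is good for $(X^a,Z^a)$, and the symbols following it are known. By Step 1, a message of length $o(m)$ gives $X^a$, and hence $X$, on the interval. At most $Tn/m$ intervals are used. Consequently,
\[H(X\mid Z)\le(1-\delta/3)^Tn\ln q+o(n).\]
Since $T$ is arbitrary, the lemma follows.
\end{proof}

\section{Distinct Profile Vectors from Combs}\label{sec:comb}

Start from the cut-off $\lambda\equiv\ell$, which gives the true reads. A \emph{step} chooses a class $\K$ on which $\lambda$ takes its largest value $t$, and lowers $\lambda(\K)$ to $t-1$. After $Jq^g$ steps, we reach $\lambda\equiv\ell-J$.

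We show that a step has almost no effect unless the word is already almost determined. The idea is as follows. If the step matters, then the $t$th letters of the reads in $\K$ can be guessed with some advantage. For a given read, the advantage vanishes once we erase all other reads that contain this letter. We can perform that erasure without knowing the head of the read. By looking for the read whose advantage vanished, we obtain a predictor for its head.

\begin{lem}\label{lem:step}
Fix $\epsilon>0$, and define $Z$ from the model before a step and the class $\K$ of that step. If $H(X\mid Z)\ge\epsilon n$ along some sequence of values of $\ell$, then the step changes $I(Y;O)$ by $o(n)$ along this sequence.
\end{lem}

\begin{proof}
List the $n$ modified reads in uniformly random order, and replace those outside $\K$ by blanks. Call this list $\Lambda$, and let $N$ be its number of nonblank entries. Let $\Lambda^-$ be the same list with the $t$th letter of every entry hidden. Define
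\[D=\EE[N]\ln q-H(\Lambda\mid\Lambda^-,O^\circ).\]
This is the expected relative entropy of the hidden letters, given $(\Lambda^-,O^\circ)$, with respect to independent uniform letters.

It suffices to prove that $D=o(n)$. Indeed, the step preserves $\Lambda^-$, $O^\circ$ and the counts outside $\K$, and it makes the hidden letters independent and uniform. If $D=o(n)$, then (F2) couples the two versions of $Z$ at expected $L^1$ distance $o(n)$. Using the same noise on $\K$, we couple the two outputs at expected distance $o(n)$. So $H(O)$ changes by $o(n)$, by (F1). The same holds for $H(O\mid Y)=\sum_u\EE H(W(\cdot\mid Y_u))$.

Suppose then that $D\ge\delta n$ along a subsequence, for some fixed $\delta>0$. We construct a predictor.

\emph{Step 1: erasure sets.} For a position $i$, put $z=i+s_t$. Since $\lambda\le t$, the only modified reads other than $V_i$ that depend on $X[z]$ are $V_{z-s_{t'}}$ with $t'<t$. Define
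\[E_i=\bigcup_{t'<t}\big\{u\in\qq^\ell:\ u[p]=X[z-s_{t'}+s_p]\text{ for all }p<t\text{ with }p\ne t'\big\}.\]
This set has the following properties.
\begin{enumerate}[(E1)]
\item It does not depend on $X[z]$. It contains all the reads $V_{z-s_{t'}}$ with $t'<t$, whatever the value of $X[z]$, because $\lambda\ge t-1$.
\item It has $O(\ell)$ elements, and it is closed under changing the $t$th letter.
\item It is determined by at most $\ell^2$ symbols at fixed offsets from $i$. They all lie in $[i+2m,i+2s_\ell]$, because $s_t-s_{t-1}\ge2m$.
\end{enumerate}
Let $M=\lfloor n/\ell^5\rfloor$. Independently of everything else, choose independent uniform positions $i_1,\ldots,i_M$ and fair bits $\sigma_1,\ldots,\sigma_M$. Put
\[E_\sigma=\bigcup_{a:\ \sigma_a=1}E_{i_a},\qquad E'=\bigcup_{a\ge2:\ \sigma_a=1}E_{i_a}.\]

\emph{Step 2: scores.} Let $E\subseteq\qq^\ell$ be closed under changing the $t$th letter. Obtain $\Lambda^E$ from $\Lambda$ by blanking the entries that lie in $E$. For $j\in[1,n]$, the \emph{view} $\V_j(E)$ consists of the set $E$, the outputs outside $\K\cup E$, and the list $\Lambda^E$ with the $t$th letters of entries $j,\ldots,n$ hidden.

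Let $p_j(\cdot\mid v)$ be the law of the $t$th letter of a nonblank entry $j$, given $\V_j(E')=v$. Take it to be uniform when $v$ has probability zero. Define the \emph{score}
\[f_j(E)=q\,p_j\big(\Lambda_j[t]\mid\V_j(E)\big)-1\]
if entry $j$ of $\Lambda^E$ is nonblank, and $f_j(E)=0$ otherwise. The score is a fixed function of $(E,\Lambda,O^\circ)$, and $|f_j|\le q$.

We have $|E'|=O(n/\ell^4)$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, the expected number of reads in $E'$ is $O(n/\ell^2)$. An erased entry is restored by $O(\ell)$ nats and an erased output by $O(1)$ nats. So $H(\Lambda^-,O^\circ\mid\V_1(E'))=o(n)$, and
\[H(\Lambda\mid\Lambda^-,O^\circ)\ge H(\Lambda^{E'}\mid\Lambda^-,O^\circ,E')\ge H(\Lambda^{E'}\mid\V_1(E'))-o(n).\]
Expand the last entropy by the chain rule. Every law $p$ on $\qq$ satisfies $\ln q-H(p)\le\sum_xp(x)(qp(x)-1)$. Therefore
\begin{equation}\label{eq:score}
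\sum_{j=1}^n\EE f_j(E')\ge D-o(n)\ge(\delta-o(1))n.
\end{equation}

\emph{Step 3: an erasure removes the advantage of its own read.} Let $j^*$ be the place of $V_{i_1}$ in the random order. It is uniform and independent of $(E',\Lambda,O^\circ)$. If $\sigma_1=0$, then $E_\sigma=E'$, and \eqref{eq:score} gives
\begin{equation}\label{eq:off}
\EE[f_{j^*}(E_\sigma)\mid\sigma_1=0]\ge\delta-o(1).
\end{equation}

Now let $\sigma_1=1$ and $z=i_1+s_t$. By (E3), except with probability at most $M\ell^2/n=o(1)$, the position $z$ is not used to define any of $E_{i_2},\ldots,E_{i_M}$. This event depends only on $i_1,\ldots,i_M$. Assume that it holds, and condition on every underlying random choice except $X[z]$.

The set $E_\sigma$ is then fixed. By (E2) and $t>g$, whether $V_{i_1}$ lies in $\K\setminus E_\sigma$ is also fixed. If it does not, the score is zero. If it does, the view $\V_{j^*}(E_\sigma)$ does not depend on $X[z]$. To see this, note that the letter of $V_{i_1}$ is hidden, that the outputs on $\K$ are not shown, and that by (E1) all other affected reads stay inside $E_\sigma$. As $\Lambda_{j^*}[t]=X[z]$ is uniform, the score has conditional mean zero. Hence
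\begin{equation}\label{eq:on}
\EE[f_{j^*}(E_\sigma)\mid\sigma_1=1]=o(1).
\end{equation}

\emph{Step 4: few other scores respond.} Averaging over the bits alone, define
\[\hat f_j(a)=\EE_\sigma\big[(-1)^{\sigma_a}f_j(E_\sigma)\big],\qquad L_a=\{j:\ \hat f_j(a)\ge\delta/4\}.\]
By \eqref{eq:off} and \eqref{eq:on}, $\EE\hat f_{j^*}(1)\ge\delta/2-o(1)$. Thus $j^*\in L_1$ with probability at least $\delta/(4q)-o(1)$.

Bessel's inequality gives $\sum_a\hat f_j(a)^2\le q^2$ for each $j$. So $\sum_a|L_a|\le16q^2n/\delta^2$. The positions $i_1,\ldots,i_M$ are exchangeable, whence $\EE|L_1|=O(n/M)=O(\ell^5)$. It follows that, with probability at least $\delta'=\delta/(5q)$, both $j^*\in L_1$ and $|L_1|\le\ell^6$.

\emph{Step 5: the predictor.} The set $L_1$ is a function of $\Lambda$, $O^\circ$, $E_{i_1}$ and ${\bf E}=(E_{i_2},\ldots,E_{i_M})$. For any position $i$, compute it with $E_i$ in place of $E_{i_1}$. If it has at most $\ell^6$ elements, return the first $|F|$ letters of the corresponding entries of $\Lambda$. Otherwise, return the empty list.

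Since $i_1$ is uniform and independent, the expected fraction of positions $i$ whose list contains $X[i+F]$ is at least $\delta'$. With probability at least $\delta'/2$, this fraction is at least $\delta'/2$.

It remains to remove the auxiliary data. The list $\Lambda$ can be generated from $Z$ by sorting the reads in $\K$, adding blanks, and applying an independent uniform permutation. Fix the best value of this permutation. Next, ${\bf E}$ takes at most $q^{M\ell^2}=e^{O(n/m)}$ values, since $m\le\ell^3$. Replacing it by a suitable fixed value lowers the probability of success by at most this factor.

By (E3), what remains is a predictor. It predicts $\delta'n/2$ positions with probability at least $e^{-O(n/m)}$. Lemma \ref{lem:predict} now gives $H(X\mid Z)=o(n)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:readout}(i)]
Let $N_a$ be the number of cyclic reads with address $a$. By \eqref{eq:collision}, $\EE\sum_a(N_a-n/A)^2\le n$. Hence, for fixed $J$,
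\begin{equation}\label{eq:loads}
\frac1Q\,\EE\sum_a|N_a-cq^J|=O(q^{-J/2})+o(1).
\end{equation}
Together with Lemma \ref{lem:regular}, this shows that the law of $Y_u$, averaged over $u$, tends to $\Poi(c)$. By concavity,
\[I(X;O)\le\sum_uI(Y_u;O_u)\le QI_W(c)+o(n).\]
Also $I(X;O)\le n\ln q$. To prove \eqref{eq:formula}, it is therefore enough to show that $I(X;O)=QI_W(c)+o(n)$ along any subsequence on which $H(X\mid O)\ge3\epsilon n$ for a fixed $\epsilon>0$.

Each class contains $q^{-g}n$ reads on average. By (F1), we may choose $g$ so that the counts on any one class have entropy at most $\epsilon n$, under every cut-off. Fix $J$ and carry out the $Jq^g$ steps.

We claim that $I(Y;O)$ stays within $o(n)$ of its initial value, which is the original $I(X;O)$. Suppose that this holds before a step. In that model,
\[H(X\mid Z)\ge H(X\mid O)-\epsilon n\ge n\ln q-I(Y;O)-\epsilon n\ge2\epsilon n-o(n).\]
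So Lemma \ref{lem:step} applies, and the claim holds after the step.

In the final model, the reads with address $a$ have $N_a$ independent uniform payloads. Add or remove payloads so that their number becomes an independent $\Poi(cq^J)$ variable. The counts are then independent $\Poi(c)$ variables, for which $I(Y;O)=QI_W(c)$. By \eqref{eq:loads}, this moves $Y$ by $O(q^{-J/2}n)+o(n)$ in expected $L^1$ norm. By (F1), it changes $I(Y;O)$ by at most $\epsilon_Jn+o(n)$, where $\epsilon_J\to0$ as $J\to\infty$. Since $J$ is arbitrary, \eqref{eq:formula} follows.

Finally, suppose that $I_W(c)\ge c\ln q$, so that $H(X\mid O)=o(n)$. We use the standard binning argument. Choose $\theta\to0$ with $\theta n\to\infty$ and $H(X\mid O)\le\theta^2n$. With probability at least $1-\theta$, the word $X$ is among the at most $e^{\theta n}$ words of posterior probability at least $e^{-\theta n}$.

Colour $\qq^n$ at random with $\lceil e^{2\theta n}\rceil$ colours. For some colouring, $X$ is recovered from $O$ and its colour with error probability at most $\theta+e^{-\theta n}$. The colour classes of at least half the average size contain at least half of all words. So one of them has average error probability $o(1)$. Discarding its worse half leaves a reliable code of rate $1-o(1)$.
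\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Apply \eqref{eq:formula} to the readout $y\mapsto\min\{y,K\}$. We have $\ln P_q(n,S)\ge I(X;O)$, and $I_W(c)\to h(c)$ as $K\to\infty$.
\end{proof}

\section{Conclusion}

When the shape of an $\ell$-symbol read may be chosen freely and $n\sim cq^\ell$, profile vectors can have rate one exactly for $c\le c_q$, with $c_q$ given by \eqref{eq:cq}. Combs attain this limit, and an unbounded number of pieces is needed to attain it. The same method gives the exact limit for sets of reads when $q\ge3$.

Several questions remain open. We do not know whether almost every word is determined by its profile vector for all $c<c_q$, or whether $c_q$ can be approached with polynomial-time decoding. Above $c_q$, we have bounded the best rate but not determined it. The exact threshold for a fixed number of pieces, and for paired-end reads in particular, is also left open.

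\end{document}
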